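# Nonconvex low rank subspace clustering with a constant fraction of random gross errors: recovery and clustering guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract** Algorithms for the nonconvex low rank subspace clustering (LRSC) model are known to have stationary limit points, but those points were not known to be close to the clean data. We prove a recovery theorem for the proximal gradient method, started at zero and run with a geometric parameter schedule. Let the clean $D\times N$ matrix have rank $r$ and incoherence $\mu$, put $n=\max\{D,N\}$, and suppose that $\max\{\mu r,\log n\}$ is at most a small multiple of $\sqrt{\min\{D,N\}}$. Let the data carry i.i.d. symmetric gross errors that are nonzero with a small constant probability, and i.i.d. symmetric noise of variance $\sigma^2$. For most values of one tuning parameter, with high probability, the iterates converge linearly to a strict local minimizer whose low rank part has Frobenius error $O(\sigma\sqrt{rn})$. When $\sigma=0$, any prescribed accuracy is attained. The bounds involve neither the condition number nor the size of the gross errors. Under a planted biclique conjecture, no polynomial-time method can improve the exponent in the condition on $\mu r$. For independent subspaces, spectral clustering of the resulting affinity is exact under an explicit signal-to-noise condition. Further versions cover asymmetric errors with a density bound, and a smaller fraction of errors with unequal laws.

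**Keywords** Subspace clustering · Nonconvex · Proximal gradient · Robust PCA

## 1 Introduction

Images of several faces under changing light, and trajectories of points on several rigid bodies, lie near unions of low-dimensional subspaces. Subspace clustering asks which points share a subspace. Measurements of this kind contain small noise in every coordinate and large errors in some coordinates, and a method must remove both.

Formally, we observe $X=L+Z\in\mathbb R^{D\times N}$. The columns of $L$ lie in a union of unknown subspaces, and $Z$ collects the noise and the gross errors. The goal is to estimate $L$ and to partition its columns by subspace.

### 1.1 Prior work on subspace clustering with corrupted data

Self-expressive methods write each point as a combination of the data points and apply spectral clustering to the coefficients. Convex versions have guarantees for dense noise [19, 26], for corruptions of bounded norm and missing entries [5], and for outlying columns [13].

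LRSC, due to Vidal and Favaro [22], estimates a clean dictionary together with the coefficients. This suits entrywise gross errors but makes the problem nonconvex. Jiang, Robinson, Vidal and You [12] proved that ADMM and the proximal gradient method have first-order limit points for this problem. They noted that such points need not be minimizers. Their analysis does not relate these points to $L$ or to the clusters.

### 1.2 Convex and nonconvex methods for robust PCA

Estimating $L$ is a robust PCA problem. Principal component pursuit corrects a constant fraction of randomly placed errors with arbitrary values, under a joint incoherence condition [4]. Its classical stability bound [29] loses a power of the dimension.

Chen, Fan, Ma and Yan [7] obtained near-optimal noise bounds for a convex estimator when the errors have random signs. For bounded rank, incoherence and condition number, they allow an error fraction $O(1/\log n)$ and assume a lower bound on the smallest singular value. Their conditions deteriorate as these parameters grow. Huber-type estimators are studied in [10, 24].

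The global guarantees for nonconvex methods in [18, 25, 28] allow an error fraction of at most $O(1/(\mu r))$, with adversarial positions. For random positions, recent work proves local results: local minimality of the true factors [11], and local linear convergence of an alternating scheme [14]. We know of no earlier global guarantee for a nonconvex method that allows a constant fraction of errors at growing rank.

Several ingredients of our proof come from earlier work. Decreasing thresholds remove the condition number in [18], and continuation for concave penalties is analyzed in [27]. We use leave-one-out sequences as in [7, 9, 15, 25]. Cai, Lu and You [3] track spectral, row and entrywise errors across scales for matrix completion, with fresh samples at each scale. The factorization norm below is the max-norm of [20].

### 1.3 Notation

Put $n:=\max\{D,N\}\ge2$ and $R:=\min\{D,N\}$. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|M\|_\infty$ for the largest absolute entry, and $\|M\|_{2,\infty}$ for the largest row norm. The Hadamard product is $\odot$, and $J$ is the $D\times N$ matrix of ones. The norm
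$$\|M\|_{\max}:=\inf\{\|F\|_{2,\infty}\|G\|_{2,\infty}: M=FG^T\}$$
dominates $\|M\|_\infty$. For unit vectors $x,y$, the identity $(xy^T)\odot(FG^T)=(\mathrm{diag}(x)F)(\mathrm{diag}(y)G)^T$ gives
$$\|(xy^T)\odot M\|_*\le\|M\|_{\max}.\tag{1}$$
Schur's bound states that $\|M\|^2$ is at most the largest row $\ell_1$-norm times the largest column $\ell_1$-norm.

The map $\mathrm{clip}_\zeta$ projects each entry onto $[-\zeta,\zeta]$. If $f(0)=0$, then $f(A)$ is obtained by applying $f$ to the singular values of $A$. The letters $c$ and $C$, when they denote scalars, are positive absolute constants that may change from line to line.

### 1.4 Review of LRSC and contributions of this paper

For parameters $\tau,\gamma>0$, LRSC solves
$$\min_{A,C,E}\ \|C\|_*+\tfrac\tau2\|A-AC\|_F^2+\gamma\|E\|_1\quad\text{s.t.}\quad X=A+E,\ C=C^T .$$
Let $s:=\tau^{-1/2}$ and let $A=\sum_i\sigma_iu_iv_i^T$ be an SVD. By [22, Theorem 1], the best $C$ for this $A$ is
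$$C_\tau(A):=\sum_{\sigma_i>s}(1-s^2/\sigma_i^2)v_iv_i^T .$$
It gives the first two terms the value $\Phi_\tau(A):=\sum_i\phi_\tau(\sigma_i)$, where $\phi_\tau(\sigma)=\tau\sigma^2/2$ for $\sigma\le s$ and $\phi_\tau(\sigma)=1-s^2/(2\sigma^2)$ otherwise. The problem therefore reduces to minimizing
$$\Psi(A):=\Phi_\tau(A)+\gamma\|X-A\|_1 .\tag{2}$$
The function $\Phi_\tau$ is differentiable, with $\nabla\Phi_\tau(A)=\phi'_\tau(A)$ [12, Lemma 1].

Write $d=\max\{\mu r,\log n\}$ and suppose that $d\le cR/\log n$. Our contributions are the following.

- We show that the proximal gradient method with continuation converges to a strict local minimizer of (2) that recovers $L$ (Theorem 1 and Corollary 1). For i.i.d. symmetric errors and most values of a tuning parameter, it tolerates an error fraction $c\min\{1,R/d^2\}$. This is a constant when $d\le\sqrt R$.
- With additional i.i.d. symmetric noise of variance $\sigma^2$, the Frobenius error is $O(\sigma\sqrt{rn})$. This is the order attained when an oracle removes the gross errors [7]. We also obtain spectral, row-wise and entrywise bounds, with no assumption on the nonzero singular values of $L$.
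- Asymmetric i.i.d. errors with a density bound are covered up to a scalar offset, if the singular spaces remain incoherent after the vector of ones is adjoined. Independent symmetric errors with unequal laws are covered for fractions up to $c\min\{d^{-1/2},R/d^2\}$.
- For independent subspaces and sufficient signal strength, the Laplacian eigenvectors of the LRSC affinity separate all clusters exactly (Theorem 2).
- For a constant error fraction, the exponent in $d\le\sqrt R$ is optimal for polynomial-time methods under a planted biclique conjecture (Proposition 1).

Our error models are narrower than those of [4, 18], and [4] allows larger ranks for jointly incoherent matrices. We do not claim global minimality in (2). Section 4.3 shows that the desired point is often not a global minimizer.

### 1.5 Paper outline

Section 2 contains deterministic properties of the gradient step. Section 3 states the algorithm and proves the recovery theorem. Section 4 treats noise, clustering and the limits of the result. Section 5 concludes.

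## 2 Properties of the gradient step for $\Phi_\tau$

A gradient step of length $1/\tau$ is a singular value shrinkage:
$$A-\tau^{-1}\nabla\Phi_\tau(A)=\eta_s(A),\qquad \eta_s(t):=\begin{cases}0& t\le s,\\ t-s^4t^{-3}& t>s.\end{cases}$$
With $\zeta:=\gamma/\tau$, the corresponding proximal gradient step for (2) is
$$\mathcal T(A):=\eta_s(A)+\mathrm{clip}_\zeta\big(X-\eta_s(A)\big).\tag{3}$$
This step is longer than those allowed in [12], so we first check that it gives descent.

**Lemma 1** *For every $A$, we have $\Psi(\mathcal T(A))\le\Psi(A)-\frac\tau2\|\mathcal T(A)-A\|_F^2$.*

*Proof* Let $C=C_\tau(A)$, so that $0\preceq C\preceq I$. The quadratic $A'\mapsto\|C\|_*+\frac\tau2\|A'(I-C)\|_F^2$ majorizes $\Phi_\tau$, agrees with it at $A$, and has Hessian at most $\tau$. Hence
$$\Phi_\tau(A')\le\Phi_\tau(A)+\langle\nabla\Phi_\tau(A),A'-A\rangle+\tfrac\tau2\|A'-A\|_F^2 .$$
Adding $\gamma\|X-A'\|_1$ to the right side gives a $\tau$-strongly convex majorant of $\Psi$. It equals $\Psi(A)$ at $A$ and is minimized at $\mathcal T(A)$. □

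We use the following result, which is also the main tool of [12].

**Lemma 2** ([1, Theorem 1.1]) *If $f:[0,\infty)\to\mathbb R$ is $\ell$-Lipschitz and $f(0)=0$, then $\|f(A)-f(A')\|_F\le\ell\|A-A'\|_F$.*

We apply it to $\eta:=\eta_1$, to $h(t):=\eta(t)/t^2$, and to $\omega(t):=\min\{1,\max\{2t-1,0\}\}$. Their Lipschitz constants are $4$, $4$ and $2$, and $0\le h\le1$.

**Assumption 1** There are matrices $U,V$ with orthonormal columns, the larger number of columns being $r\ge1$, such that
$$L=UU^TLVV^T,\qquad\|U\|_{2,\infty}\le a:=\sqrt{d/D},\qquad\|V\|_{2,\infty}\le b:=\sqrt{d/N}.$$

Necessarily $r\le d$. A $\mu$-incoherent matrix of rank $r$ satisfies the assumption for every $d\ge\mu r$. Put $P:=UU^T$, $Q:=VV^T$, $P_\perp:=I-P$ and $Q_\perp:=I-Q$. We fix $\varepsilon:=1/100$ and assume $a,b\le\varepsilon$, which will follow from Assumption 3.

In the rest of this section $s=1$, and $M$ is any matrix with $M=PMQ$. Let $U_t(A),\Sigma_t(A),V_t(A)$ be the part of the SVD of $A$ with singular values greater than $t$. If $A=M+W$, then $P_\perp U_t=P_\perp WV_t\Sigma_t^{-1}$. Therefore
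$$\|U_t^Te_i\|\le a+t^{-1}\big(\|V_t^TW^Te_i\|+a\|W\|\big),\tag{4}$$
and a similar bound holds for $V_t$. Define
$$\mathcal H:=\{H:\ \|H\|\le2,\ \|H\|_{2,\infty}\le3a,\ \|H^T\|_{2,\infty}\le3b,\ \|H\|_{\max}\le5ab\}.$$

The next lemma places the error of one shrinkage in $\mathcal H$. It needs no gap in the spectrum of $M$.

**Lemma 3** *Let $A=M+W$ with $\|W\|\le\varepsilon$, $\|WV_1(A)\|_{2,\infty}\le a$ and $\|W^TU_1(A)\|_{2,\infty}\le b$. Then $H:=\eta(A)-M$ belongs to $\mathcal H$. Moreover,*
$$\|H\|\le1+\varepsilon,\qquad\|HQ_\perp\|_{2,\infty}\le3\varepsilon a,\qquad\|H^TP_\perp\|_{2,\infty}\le3\varepsilon b .$$

*Proof* Since $\|\eta(A)-A\|\le1$, we have $\|H\|\le1+\varepsilon$. Write $\hat U,\hat\Sigma,\hat V$ for $U_1(A),\Sigma_1(A),V_1(A)$, and put $\Gamma:=I-\hat\Sigma^{-4}$. Then $\|\Gamma\|\le1$ and $\eta(A)=A\hat V\Gamma\hat V^T=\hat U\Gamma\hat U^TA$. It follows that
$$P_\perp H=(P_\perp W\hat V)\Gamma\hat V^T,\qquad HQ_\perp=\hat U\Gamma(Q_\perp W^T\hat U)^T.\tag{5}$$

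By hypothesis, the rows of $P_\perp W\hat V$ and $Q_\perp W^T\hat U$ have norms at most $(1+\varepsilon)a$ and $(1+\varepsilon)b$. By (4), the rows of $\hat U$ and $\hat V$ have norms at most $(2+\varepsilon)a$ and $(2+\varepsilon)b$. Thus (5) gives $\|HQ_\perp\|_{2,\infty}\le3\varepsilon a$. The decomposition $H=PH+P_\perp H$ gives $\|H\|_{2,\infty}\le2(1+\varepsilon)a$. The column bounds follow by transposition.

Finally, write
$$H=P(QH^T)^T+P(Q_\perp H^T)^T+(P_\perp W\hat V\Gamma)\hat V^T .$$
These factorizations bound the max-norms of the three terms by $(1+\varepsilon)ab$, $(1+\varepsilon)ab$ and $(1+\varepsilon)(2+\varepsilon)ab$. The sum is at most $5ab$. □

Call a zero-one matrix $\Omega$ *admissible* if $\|\Omega\odot F\|_F\le\varepsilon\|F\|_F$ whenever $F=PF$ or $F=FQ$. The shrinkage is a contraction on the entries selected by such a matrix.

**Lemma 4** *Let $\Omega$ be admissible. If $P_\perp A$, $AQ_\perp$, $P_\perp A'$ and $A'Q_\perp$ all have spectral norm at most $5\varepsilon$, then*
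$$\|\Omega\odot(\eta(A)-\eta(A'))\|_F\le\tfrac15\|A-A'\|_F .$$

*Proof* Split $F:=\eta(A)-\eta(A')$ as $PF+P_\perp FQ+P_\perp FQ_\perp$. By admissibility and Lemma 2, the first two terms contribute at most $8\varepsilon\|A-A'\|_F$. For the third, use
$$P_\perp\eta(A)Q_\perp=(P_\perp A)\,h(A)^T(AQ_\perp).$$
Replacing $A$ by $A'$ in one factor at a time, and applying Lemma 2 to $h$, gives
$$\|P_\perp FQ_\perp\|_F\le(5\varepsilon+100\varepsilon^2+5\varepsilon)\|A-A'\|_F .$$
The coefficients add up to $0.19$. □

The last lemma of this section compares $A$ with a matrix in which one row of the perturbation has been removed. That row may have norm much larger than $a$, but its effect on the shrinkage is only of order $a$.

**Lemma 5** *Let $A=M+W$ and $A'=M+W'$, where $\|W\|\le\varepsilon$ and row $i$ of $W'$ is zero. Put $w:=W^Te_i$ and suppose that $\|W-e_iw^T-W'\|_F\le a$. Then $\|W'\|\le2\varepsilon$. If also $\|V_{1/4}(A')^Tw\|\le a/4$ and $\Omega$ is admissible, then*
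$$\|V_1(A)^Tw\|\le a\qquad\text{and}\qquad\|\Omega\odot(\eta(A)-\eta(A'))\|_F\le\tfrac25a .$$
*The same holds for columns, with $b$ in place of $a$.*

*Proof* Write $\Delta:=A-A'=e_iw^T+\Xi$, where $\|\Xi\|_F\le a\le\varepsilon$. Deleting a row does not increase the spectral norm, so $\|W'\|\le2\varepsilon$. Also $\|\Delta\|\le2\varepsilon$.

Let $P'$ and $Q'$ project onto the ranges of $U_{1/4}(A')$ and $V_{1/4}(A')$. By (4), $\|P'e_i\|\le a+8\varepsilon a\le2a$. Put $A'':=A'+P'_\perp\Delta Q'_\perp$. This changes only the block $P'_\perp A'Q'_\perp$, whose norm stays below $1/2$. Consequently $\eta(A'')=\eta(A')$ and $\omega(A'')=\omega(A')$.

The matrix $A-A''=P'\Delta+P'_\perp\Delta Q'$ is an orthogonal projection of $\Delta$. Hence
$$\|A-A''\|_F\le\|\Xi\|_F+\|P'e_i\|\,\|w\|+\|Q'w\|\le2a .$$
Since $\|A''-M\|\le4\varepsilon$, Lemma 4 applied to $A$ and $A''$ gives the second conclusion. For the first, Lemma 2 gives
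$$\|V_1(A)^Tw\|\le\|\omega(A)w\|\le\|\omega(A')w\|+2\|A-A''\|_F\|w\|\le a/4+4\varepsilon a\le a .\qquad\square$$

## 3 A proximal gradient algorithm with continuation

### 3.1 The algorithm and the error model

The algorithm keeps $\lambda=\gamma/\sqrt\tau$ fixed and halves $s$ until it reaches a target $s_*$. From then on it is the proximal gradient method for (2) with $\tau=s_*^{-2}$ and $\gamma=\lambda/s_*$.

**Algorithm 1** Proximal gradient method with continuation.

1. Choose $\lambda>0$, $s_*>0$ and an integer $T\ge0$. Set $A_0=0$.
2. For $k=0,1,2,\dots$, set $s_k=2^{\max\{T-k,0\}}s_*$ and $\zeta_k=\lambda s_k$, and compute
$$B_k=\eta_{s_k}(A_k),\qquad A_{k+1}=B_k+\mathrm{clip}_{\zeta_k}(X-B_k).$$

Write $\zeta_*:=\lambda s_*$. Below, $c_0$ is a sufficiently small absolute constant and $C_0$ is a sufficiently large one. The matrix $L$ is deterministic.

Call $\zeta$ *regular* if
$$\mathbb P\big(\big||Z_{11}|-\zeta\big|\le u\big)\le u/\zeta\qquad\text{for }0<u\le\zeta/4 .$$
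Lemma 8 will show that most thresholds are regular, whatever the law of $Z_{11}$.

**Assumption 2** The entries of $Z$ are independent and satisfy $\mathbb E\min\{1,4Z_{ij}^2/\zeta_*^2\}\le\rho$. One of the following holds.

- **(S)** The entries have a common symmetric law, and $\zeta_0,\dots,\zeta_T$ are regular.
- **(G)** The entries have a common law, which on $\{|x|>\zeta_*/2\}$ has a density bounded by $1/(8|x|)$. The ranges of $U$ and $V$ contain the vectors of ones.
- **(H)** Each entry is symmetric, and $\mathbb P(|Z_{ij}|>\zeta_*/2)\le c_0/\sqrt d$.

**Assumption 3** We have $s_0\ge100\|L\|$, and
$$\frac{C_0d}{\sqrt{DN}}\le\lambda\le c_0\sqrt{\frac d{n\log n}},\qquad\rho\le c_0\min\Big\{1,\frac1{\lambda^2n}\Big\}.$$

Assumption 3 implies
$$\lambda\ge C_0ab,\qquad\lambda\sqrt{\rho n}\le\sqrt{c_0},\qquad\lambda\sqrt{\log n}\le c_0\sqrt{d/n},\qquad\max\{a,b\}^2\le\frac{c_0^2}{C_0^2\log n}.\tag{6}$$
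In particular, $n$ is large and $a,b,\lambda\le\varepsilon$. All three assumptions are in force for the rest of this section.

### 3.2 Auxiliary sequences and probabilistic estimates

Let $\Omega_{ij}:=\mathbb 1\{|Z_{ij}|>\zeta_*/2\}$, so that $\mathbb E\,\Omega_{ij}\le\rho$. Define an entrywise map by
$$[f_k(H)]_{ij}:=\int_0^{H_{ij}}\mathbb 1\{|u|\le\zeta_k/2\}\,\mathbb 1\{|Z_{ij}-u|>\zeta_k\}\,du .$$
The integrand is at most $\Omega_{ij}$. Hence, for all $H$ and $H'$,
$$\big|[f_k(H)-f_k(H')]_{ij}\big|\le\Omega_{ij}|H_{ij}-H'_{ij}|.\tag{7}$$
The derivative of $u\mapsto u+\mathrm{clip}_{\zeta}(z-u)$ is $\mathbb 1\{|z-u|>\zeta\}$ almost everywhere. Therefore, if $\|B-L\|_\infty\le\zeta_k/2$, then
$$B+\mathrm{clip}_{\zeta_k}(X-B)=L+\mathrm{clip}_{\zeta_k}(Z)+f_k(B-L).\tag{8}$$

We next center the random terms. Set $m_0:=0$ and $Y_0:=0$, and define
$$m_{k+1}J:=\mathbb E\big[\mathrm{clip}_{\zeta_k}(Z)+f_k(m_kJ)\big],\qquad Y_{k+1}:=\mathrm{clip}_{\zeta_k}(Z)+f_k(m_kJ)-m_{k+1}J .$$
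The expectation is a multiple of $J$ in case (G). In cases (S) and (H), every $m_k$ is zero.

We have $\mathbb E\,\mathrm{clip}_{\zeta_k}(Z_{ij})^2\le\rho\zeta_k^2$ and $\zeta_k\le2\zeta_{k+1}$. Induction using (7) then gives
$$|m_k|\le4\sqrt\rho\,\zeta_k\le\zeta_k/8 .\tag{9}$$
The entries of $Y_{k+1}$ are independent and centered. They are bounded by $2\zeta_k$ and have variance at most $3\rho\zeta_k^2$.

Define
$$L_k:=L+m_kJ,\quad W_k:=A_k-L_k,\quad H_k:=B_k-L_k,\quad G_k(H):=f_k(m_kJ+H)-f_k(m_kJ).$$
In all three cases $L_k=PL_kQ$. The map $G_k$ satisfies (7), and $G_k(0)=0$. If $H_k\in s_k\mathcal H$, then $\|H_k\|_\infty\le5abs_k\le\zeta_k/8$, and (8) gives
$$W_{k+1}=Y_{k+1}+G_k(H_k).\tag{10}$$

Let $\mathcal R_i$ set row $i$ of a matrix to zero. The leave-one-out sequence for row $i$ is
$$W_0^{(i)}:=\mathcal R_iW_0,\qquad W^{(i)}_{k+1}:=\mathcal R_i\Big[Y_{k+1}+G_k\big(\eta_{s_k}(L_k+W_k^{(i)})-L_k\big)\Big].$$
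It does not depend on row $i$ of $Z$. Let $Q_k^{(i)}$ project onto the range of $V_{s_k/4}(L_k+W_k^{(i)})$ if that range has dimension at most $r$, and let $Q_k^{(i)}=0$ otherwise. Make the corresponding definitions for each column.

We use four standard results.

- **(T1)** [2, Corollary 3.12 and Remark 3.13] Let $Y\in\mathbb R^{D\times N}$ have independent centered entries that are bounded by $\beta$ and have variance at most $\rho\beta^2$. Then $\|Y\|\le C\beta(\sqrt{\rho n}+\sqrt{\log n})$ in expectation, and with probability at least $1-n^{-13}$.
- **(T2)** [23, Theorem 3.26] Let $\Theta=\sup_t\sum_iF_{t,i}(\xi_i)$ with independent $\xi_i$. If $F_{t,i}$ takes values in an interval of length $\ell_{t,i}$ and $\sup_t\sum_i\ell_{t,i}^2\le\ell^2$, then $\mathbb P(\Theta\ge\mathbb E\Theta+u)\le e^{-u^2/(4\ell^2)}$.
- **(T3)** [17] Suppose that $|\psi_i(t)-\psi_i(t')|\le\|\varphi_i(t)-\varphi_i(t')\|$, where $\varphi_i$ is vector valued. For independent random signs $\chi$, we have $\mathbb E\sup_t\sum_i\chi_i\psi_i(t)\le\sqrt2\,\mathbb E\sup_t\sum_{i,l}\chi_{il}[\varphi_i(t)]_l$.
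- **(T4)** [21, Theorem 1.1] Let $S$ be a sum of independent positive semidefinite matrices of order at most $r$, each of norm at most $\beta$, with $\|\mathbb ES\|\le\rho$. Then $\mathbb P(\|S\|\ge t)\le r(e\rho/t)^{t/\beta}$ for $t\ge\rho$.

All suprema below are over compact sets of continuous functions, so they may be restricted to countable dense subsets.

The next lemma is the key estimate. A bound on $G_k(H)$ through its Frobenius norm would lose a factor $\sqrt r$ and force the error fraction to decrease with the rank. We instead bound its spectral norm uniformly over $\mathcal H$.

**Lemma 6** *For each $k$, with probability at least $1-n^{-13}$,*
$$\sup_{H\in s_k\mathcal H}\|G_k(H)\|\le\varepsilon s_k/4 .$$

*Proof* Rescale so that $s_k=1$ and $\zeta_k=\lambda$. Put $\kappa:=5ab\le\lambda/8$, and let $g_{ij}$ be the scalar function that $G_k$ applies to entry $(i,j)$.

We first bound the mean at a fixed $H\in\mathcal H$. For $|v|\le\kappa$, (9) gives
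$$\mathbb E g_{ij}(v)=\int_0^v\mathbb P(|Z_{ij}-m_k-u|>\lambda)\,du .$$
In case (H), this is at most $c_0|v|/\sqrt d$ in absolute value. The rows and columns of $H$ have $\ell_1$-norms at most $3a\sqrt N$ and $3b\sqrt D$. Schur's bound gives $\|\mathbb EG_k(H)\|\le3c_0$.

In cases (S) and (G), we have
$$\mathbb P\big(\big||Z_{11}-m_k|-\lambda\big|\le u\big)\le u/\lambda\qquad(0<u\le\lambda/4).$$
In case (S) this is regularity. In case (G), the event concerns two intervals of total length $4u$ in $\{|x|>\lambda/2\}$, where the density is at most $1/(4\lambda)$.

Put $p_k:=\mathbb P(|Z_{11}-m_k|>\lambda)\le\rho$. The last display shows that the integrand differs from $p_k$ by at most $|u|/\lambda$. Hence
$$|\mathbb Eg_{ij}(v)-p_kv|\le v^2/(2\lambda).$$
The remainder matrix $\mathbb EG_k(H)-p_kH$ has row $\ell_1$-norms at most $9a^2/(2\lambda)$ and column $\ell_1$-norms at most $9b^2/(2\lambda)$. Schur's bound gives
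$$\|\mathbb EG_k(H)\|\le2\rho+\frac{9ab}{2\lambda}\le2c_0+\frac5{C_0}.$$

It remains to bound the fluctuation
$$\Theta:=\sup_{H\in\mathcal H,\ \|x\|=\|y\|=1}\ \sum_{i,j}x_iy_j\big(g_{ij}(H_{ij})-\mathbb Eg_{ij}(H_{ij})\big).$$
For real $z,z'$ and $|v|,|v'|\le\kappa$, (7) gives
$$|zg_{ij}(v)-z'g_{ij}(v')|\le\Omega_{ij}\big(\kappa|z-z'|+|z'||v-v'|\big)\le\Omega_{ij}\big(2\kappa|z-z'|+|zv-z'v'|\big).$$
Symmetrize, and apply (T3) conditionally on $Z$ with
$$\varphi_{ij}=\sqrt2\,\Omega_{ij}\,(2\kappa x_iy_j,\ x_iy_jH_{ij}).$$
For independent sign matrices $\chi$ and $\chi'$, we obtain
$$\mathbb E\Theta\le4\,\mathbb E\sup_{H,x,y}\Big[2\kappa\langle\chi\odot\Omega,xy^T\rangle+\langle\chi'\odot\Omega,(xy^T)\odot H\rangle\Big]\le12\kappa\,\mathbb E\|\chi\odot\Omega\|,$$
where the last step uses (1).

Apply (T1) to $\chi\odot\Omega$, and apply (T2) with $\ell=2\kappa$. With probability at least $1-n^{-13}$,
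$$\Theta\le C\lambda\big(\sqrt{\rho n}+\sqrt{\log n}\big)\le C\sqrt{c_0}.$$
The mean and the fluctuation together are at most $\varepsilon/4$ when $c_0$ is small and $C_0$ is large. □

Put $K:=T+\lceil3\log n\rceil$. We now control the first $K$ iterations.

**Lemma 7** *With probability at least $1-(T+1)n^{-10}$, the matrix $\Omega$ is admissible and, for all $0\le k\le K$,*
$$\|W_k\|\le\varepsilon s_k,\qquad H_k\in s_k\mathcal H,\qquad\|H_k\|\le(1+\varepsilon)s_k .$$

*Proof* We work on the event where the following hold for all $0\le k\le K$.

- **P1** The matrix $\Omega$ is admissible.
- **P2** We have $\|Y_{k+1}\|\le\varepsilon s_k/4$, and the conclusion of Lemma 6 holds.
- **P3** We have $\|Q_k^{(i)}Y_k^Te_i\|\le as_k/8$ for every row $i$, and the corresponding bound with $b$ holds for every column.

For P1, it suffices that $\|\sum_j\Omega_{ij}V^Te_je_j^TV\|\le\varepsilon^2$ for each row $i$, together with the corresponding bounds for $U$ and each column. By (T4) and (6), each bound fails with probability at most $r\exp(-\varepsilon^2/\max\{a,b\}^2)\le n^{-13}$.

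The first part of P2 follows from (T1) and (6).

For P3, condition on the rows of $Z$ other than $i$. The projector is then fixed and has rank at most $r\le d$. The norm in P3 has mean at most $C\zeta_k\sqrt{\rho d}$. It is a supremum of linear functions of row $i$ of $Y_k$, so (T2) applies with $\ell=C\zeta_k$. With probability at least $1-n^{-13}$, it is at most
$$Cs_k\lambda\big(\sqrt{\rho d}+\sqrt{\log n}\big)\le C\sqrt{c_0}\,s_k\sqrt{d/n}\le as_k/8 .$$
Columns are treated in the same way. There are at most $(T+1)n^3$ events in total, which gives the stated probability.

We prove the following statements by induction, together with the column versions of I2 and I3.

- **I1** $\|W_k\|\le\varepsilon s_k$.
- **I2** $\|W_k-Y_k\|_{2,\infty}\le as_k/8$.
- **I3** $\|\mathcal R_iW_k-W_k^{(i)}\|_F\le as_k$ for every $i$.

They hold for $k=0$ because $W_0=-L$ and $\|L\|\le\varepsilon s_0$. Suppose that they hold for $k$. We apply the results of Sect. 2 after rescaling by $s_k$.

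Fix $i$, and put $w:=W_k^Te_i$ and $A':=L_k+W_k^{(i)}$. By I1, I3 and the first part of Lemma 5, $\|W_k^{(i)}\|\le2\varepsilon s_k$. Thus $A'$ has at most $r$ singular values above $s_k/4$, and $Q_k^{(i)}$ is the projector onto their right singular vectors. Properties P3 and I2 give $\|Q_k^{(i)}w\|\le as_k/4$. Lemma 5 now yields
$$\|V_{s_k}(A_k)^Tw\|\le as_k,\qquad\|\Omega\odot(B_k-\eta_{s_k}(A'))\|_F\le\tfrac25as_k.\tag{11}$$

The first bound, over all rows and columns, verifies the hypotheses of Lemma 3. Hence $H_k$ satisfies the asserted bounds, and (10) holds.

Recall that $s_k\le2s_{k+1}$. By (10) and P2, $\|W_{k+1}\|\le\varepsilon s_k/2\le\varepsilon s_{k+1}$, which is I1 for $k+1$. By (7), admissibility and Lemma 3,
$$\|e_i^TG_k(H_k)\|\le\varepsilon\|e_i^TH_kQ\|+\|e_i^TH_kQ_\perp\|\le6\varepsilon as_k\le as_{k+1}/8,$$
which is I2. Finally, (10), (7) and the second bound in (11) give
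$$\|\mathcal R_iW_{k+1}-W_{k+1}^{(i)}\|_F\le\tfrac25as_k\le as_{k+1},$$
which is I3. The column statements follow by transposition. □

### 3.3 Convergence and recovery

We can now prove the main result. Here $\Psi$ and $\mathcal T$ use the final parameters $\tau=s_*^{-2}$ and $\gamma=\lambda/s_*$.

**Theorem 1** *Under Assumptions 1–3, the following hold with probability at least $1-(T+1)n^{-10}$.*

*(i) The iterates of Algorithm 1 converge to a strict local minimizer $A_*$ of (2). For $k\ge T$,*
$$\|A_k-A_*\|_F\le2n\,5^{T-k}s_* .$$
*Moreover, $\Psi(A)\ge\Psi(A_*)+\frac\tau4\|A-A_*\|_F^2$ whenever $\|A-A_*\|_F\le\zeta_*/32$.*

*(ii) Let $B_*:=\eta_{s_*}(A_*)$. There is a deterministic scalar $m$ with $|m|\le4\sqrt\rho\,\zeta_*$, equal to zero in cases (S) and (H), such that $\operatorname{rank}B_*\le\operatorname{rank}(L+mJ)\le r$. The error $H_*:=B_*-L-mJ$ satisfies*
$$\|H_*\|\le2s_*,\qquad\|H_*\|_F\le3\sqrt r\,s_*,\qquad\|H_*\|_\infty\le\frac{6d}{\sqrt{DN}}\,s_*,$$
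$$\|H_*\|_{2,\infty}\le4\sqrt{d/D}\,s_*,\qquad\|H_*^T\|_{2,\infty}\le4\sqrt{d/N}\,s_* .$$

*(iii) The estimated error $E_*:=X-A_*$ satisfies $\|E_*-Z\|_\infty\le\frac32\zeta_*$, and it vanishes wherever $|Z_{ij}|\le\zeta_*/2$.*

*Proof* Work on the event of Lemma 7. Let $\mathcal O$ be the set of matrices $A$ with
$$\|P_\perp A\|\le5\varepsilon s_*,\qquad\|AQ_\perp\|\le5\varepsilon s_*,\qquad\|\eta_{s_*}(A)-L\|_\infty\le\zeta_*/2 .$$
By (8), (7) and Lemma 4,
$$\|\mathcal T(A)-\mathcal T(A')\|_F\le\tfrac15\|A-A'\|_F\qquad\text{for }A,A'\in\mathcal O.\tag{12}$$

For $T\le k\le K$, Lemma 7 and (9) give $\|W_k\|\le\varepsilon s_*$ and $\|B_k-L\|_\infty\le\zeta_*/4$. Thus $A_k\in\mathcal O$. By Lemma 2, $\mathcal O$ also contains the closed Frobenius ball $\mathcal B$ of radius $\zeta_*/16$ about $A_K$.

We have $\|A_{T+1}-A_T\|_F\le2\varepsilon\sqrt R\,s_*+n\zeta_*/4\le ns_*$. Repeated use of (12) gives
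$$\|A_{K+1}-A_K\|_F\le n5^{T-K}s_*\le n^{-3}s_*\le\zeta_*/100,$$
where the last step uses $\lambda\ge C_0/n$. Hence $\mathcal T$ maps $\mathcal B$ into itself and is a contraction there. The iterates converge at the stated rate to its fixed point $A_*$, and
$$\|A_*-A_K\|_F\le\tfrac54n^{-3}s_*\le\zeta_*/32 .$$

If $\|A-A_*\|_F\le\zeta_*/32$, then $A\in\mathcal B$, so the iteration started at $A$ converges to $A_*$. Lemma 1 and (12) give
$$\Psi(A)-\Psi(A_*)\ge\Psi(A)-\Psi(\mathcal T(A))\ge\tfrac\tau2\big(\tfrac45\big)^2\|A-A_*\|_F^2 .$$
This proves (i).

For (ii), take $m:=m_K$. Since $\|A_*-L_K\|<s_*$, we have $\operatorname{rank}B_*\le\operatorname{rank}L_K$. Lemma 2 gives $\|B_*-B_K\|_F\le5n^{-3}s_*$, and $ab\ge1/n$. The spectral, row, column and entrywise bounds therefore follow from those for $H_K$. The Frobenius bound follows from $\operatorname{rank}H_*\le2r$.

For (iii), the fixed point equation shows that $E_*$ is the soft thresholding of $Z-(B_*-L)$ at level $\zeta_*$. Since $A_*\in\mathcal O$, we have $\|B_*-L\|_\infty\le\zeta_*/2$. Both claims follow. □

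## 4 Consequences for subspace clustering

### 4.1 Results for gross errors and dense noise

We first show that regularity holds for most thresholds.

**Lemma 8** *Suppose that $\mathbb P(|Z_{11}|>\lambda_0s_*/2)\le\rho$. The set of $\lambda\in[\lambda_0,2\lambda_0]$ for which some $\lambda s_k$ is not regular has measure at most $40\rho\lambda_0$. It is empty if $Z_{11}$ is symmetric and unimodal and $\rho\le1/8$.*

*Proof* Let $\nu$ be the law of $|Z_{11}|$. Fix $k\le T$ and put $z:=\lambda_0s_k$. Every irregular $\zeta\in[z,2z]$ is the center of an interval $I\subset I_k:=[3z/4,5z/2]$ with $\nu(I)>|I|/(4z)$. By Vitali's covering lemma, these points have measure at most $20z\,\nu(I_k)$. The corresponding values of $\lambda$ have measure at most $20\lambda_0\nu(I_k)$. Each point belongs to at most two of $I_0,\dots,I_T$, so $\sum_k\nu(I_k)\le2\rho$.

In the unimodal case, $\nu$ has a nonincreasing density on $(0,\infty)$. For $\zeta\ge\lambda_0s_*$, the interval $(\zeta/2,3\zeta/4)$ has mass at most $\rho$. The density is therefore at most $4\rho/\zeta$ beyond $3\zeta/4$, and $\nu([\zeta-u,\zeta+u])\le8\rho u/\zeta$ for $u\le\zeta/4$. □

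**Corollary 1** *Let Assumption 1 hold with $\log n\le d\le cR/\log n$. Let $Z=Z'+Z''$, where $Z'$ and $Z''$ are independent and each has i.i.d. symmetric entries. Suppose that*
$$\mathbb P(Z'_{11}\ne0)\le p\le c\min\{1,R/d^2\},\qquad\mathbb E(Z''_{11})^2\le\sigma^2 .$$
*Put $\lambda_0:=\max\{C_0d/\sqrt{DN},\ c_0/(2\sqrt n)\}$. Choose $s_*>0$ with $s_*\ge C\sigma\sqrt n$, and choose $T$ with $2^Ts_*\ge100\|L\|$.*

*Then the conclusions of Theorem 1 hold, with $m=0$ and the stated probability, for every $\lambda\in[\lambda_0,2\lambda_0]$ outside a deterministic set of measure at most $\lambda_0/100$. This set is empty if $Z_{11}$ is unimodal.*

*Proof* Take $\rho:=p+4\sigma^2/(\lambda_0s_*)^2$, which is valid in Assumption 2 for every $\lambda\ge\lambda_0$. The bounds on $d$ place $[\lambda_0,2\lambda_0]$ inside the range of Assumption 3. We have
$$\lambda_0^2n=\max\{C_0^2d^2/R,\ c_0^2/4\}.$$
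For small $c$ and large $C$, it follows that $\rho\le c_0\min\{1,1/(4\lambda_0^2n)\}$ and $40\rho\le1/100$. Apply Lemma 8 and case (S) of Theorem 1. □

With $s_*=C\sigma\sqrt n$, the spectral error is $O(\sigma\sqrt n)$ and the Frobenius error is $O(\sigma\sqrt{rn})$. If $\sigma=0$, then $s_*$ is arbitrary, and one may take $T=O(\log(2+\|L\|/s_*))$. In that case part (iii) shows that no clean entry is flagged and that every error larger than $3\zeta_*/2$ is flagged. When $d\le c\sqrt R$, we have $\lambda_0=c_0/(2\sqrt n)$, so the algorithm needs neither $r$ nor $\mu$.

Case (G) includes one-sided errors. For example, let $Z_{ij}$ vanish with probability $1-p$ and otherwise have any nonincreasing density on $(0,\infty)$. The density of $Z_{ij}$ at $x>0$ is then at most $p/x$. Since $m$ tends to zero with $s_*$, the matrix $L$ is again recovered to any prescribed accuracy.

Adjoining the vector of ones $\mathbf 1$ to the range of $U$ costs nothing if it is already there. If $\|P_\perp\mathbf 1\|\ge\sqrt D/2$, it increases $d$ by a factor of at most $17$, because $\|P_\perp\mathbf 1\|_\infty\le1+\sqrt d$. The same applies to $V$.

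Case (H) includes the model of [7], in which the gross errors have random positions and signs but arbitrary fixed magnitudes. With Gaussian noise and $\lambda=\lambda_0$, it applies when $p\le c\min\{d^{-1/2},R/d^2\}$ and $s_*\ge C\sigma\sqrt{n\log d}$.

### 4.2 Results on clustering

Suppose that the columns of $L$ form $q$ groups whose spans are independent subspaces, and that $V$ is a basis of the row space of $L$. In case (G), this means that $\mathbf 1$ lies in that row space. The null space of $L$ splits according to the groups, so $Q=VV^T$ has no entries between different groups [8].

For a symmetric nonnegative matrix $M$, let $\mathcal L(M):=\mathrm{diag}(M\mathbf 1)-M$. Let $\xi$ be the $(q+1)$-st smallest eigenvalue of $\mathcal L(|Q|)$, where the absolute value is entrywise. Then $\xi>0$ exactly when each group is connected in the graph of $|Q|$. This holds if each group has more points than its dimension and those points are in general position in their span.

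**Theorem 2** *In this setting, assume that $\xi>0$ and that the conclusions of Theorem 1 hold. Put $r_0:=\operatorname{rank}L$, and let $\sigma_{\min}$ be the $r_0$-th singular value of $L+mJ$. Suppose that*
$$s_*\le\frac{c\,\xi\,\sigma_{\min}}{\sqrt d\,\log N}.\tag{13}$$
*Let $C_*:=C_\tau(A_*)$, and let $\Pi$ project onto the eigenvectors of $\mathcal L(|C_*|+|C_*^T|)$ with the $q$ smallest eigenvalues. Two rows of $\Pi$ have $\ell_1$-distance at most $2/5$ if their points belong to the same group, and at least $8/5$ otherwise.*

*Proof* Put $\theta:=s_*/\sigma_{\min}$. The rows of $Q$ have $\ell_1$-norm at most $\sqrt d$. Thus $\xi\le2\sqrt d$, and (13) gives $\theta\le1/4$.

By Theorem 1(ii), $B_*$ has rank exactly $r_0$, and its nonzero singular values are at least $\sigma_{\min}/2$. Write its compact SVD as $\hat U\Lambda\hat V^T$. Then $Q_\perp\hat V=Q_\perp H_*^T\hat U\Lambda^{-1}$, so
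$$\|Q_\perp\hat V\|\le4\theta,\qquad\|Q_\perp\hat V\|_{2,\infty}\le12b\theta .$$
The projectors $\hat V\hat V^T$ and $Q$ have equal rank, so their distance is at most $4\theta$. Also $\|C_*-\hat V\hat V^T\|\le4\theta^2\le\theta$. Using $C_*-Q=Q(C_*-Q)+Q_\perp C_*$, we obtain
$$\|C_*-Q\|_{2,\infty}\le17b\theta .$$

Let $\|\cdot\|_{\infty\to\infty}$ be the largest row $\ell_1$-norm. Put $\mathcal L:=\mathcal L(|C_*|)$ and $\mathcal L^\circ:=\mathcal L(|Q|)$. Since $C_*$ is symmetric, $\mathcal L$ is half the Laplacian in the statement. The last display gives
$$\|\mathcal L-\mathcal L^\circ\|_{\infty\to\infty}\le34\sqrt d\,\theta .$$

Let $\Pi^\circ$ project onto the kernel of $\mathcal L^\circ$. Its $i$-th row is the uniform distribution on the group of point $i$. The matrices $e^{-u\mathcal L}$ and $e^{-u\mathcal L^\circ}$ are stochastic for $u\ge0$. With $t:=\log(200\sqrt N)/\xi$, Duhamel's formula and (13) give
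$$\|e^{-t\mathcal L}-\Pi^\circ\|_{\infty\to\infty}\le34t\sqrt d\,\theta+\sqrt N\,e^{-t\xi}\le\tfrac1{100}.$$

On the circle $|z-1|=1/2$, the resolvent
$$(zI-\Pi^\circ)^{-1}=\frac{\Pi^\circ}{z-1}+\frac{I-\Pi^\circ}{z}$$
has $\infty\to\infty$ norm at most $6$. By a Neumann series, the resolvent of $e^{-t\mathcal L}$ differs from it by at most $0.36/0.94<2/5$.

Integrating around the circle shows that the spectral projector of $e^{-t\mathcal L}$ for $(1/2,3/2)$ is within $1/5$ of $\Pi^\circ$. It therefore has rank $q$ and equals $\Pi$. Two rows of $\Pi^\circ$ are at $\ell_1$-distance $0$ or $2$, according to whether their points share a group. The claim follows. □

Thus joining the points whose rows of $\Pi$ are at $\ell_1$-distance less than $1$ recovers every group. In Corollary 1 with $\sigma=0$, condition (13) can always be met by decreasing $s_*$. With noise, it asks that $\sigma\sqrt{nd}\,\log N\le c\,\xi\sigma_{\min}$.

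### 4.3 Limits of the result

The planted biclique conjecture concerns a bipartite graph with $n$ vertices on each side, in which edges appear independently with a constant probability $\beta$ and a complete $k\times k$ subgraph is planted. It asserts that no randomized polynomial-time algorithm finds the subgraph with probability $2/3$ when $k=\lceil n^{1/2-\delta}\rceil$, for any fixed $\delta\in(0,1/2)$.

Chen [6] used planted cliques to prove hardness of robust PCA, with error signs that depend on $L$. The following variant stays within our i.i.d. model. It uses a change of distribution of the kind found in [16].

**Proposition 1** *Fix a rational $p\in(0,1)$ and $\delta\in(0,1/2)$, and assume the conjecture for $\beta=p/(2-p)$. There is a symmetric law with mass $1-p$ at zero such that the following is impossible in randomized polynomial time: given $X=L+Z\in\mathbb R^{n\times n}$, where $Z$ has i.i.d. entries with this law and $L$ is any zero-one matrix of rank one satisfying Assumption 1 with $d=n^{1/2+\delta}$, estimate $L$ with entrywise error less than $1/2$ and success probability at least $3/4$.*

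*Proof* Let $\pi_0(j):=\frac{1-\beta}{1+\beta}\beta^{|j|}$ on the integers. This law is symmetric and has mass $1-p$ at zero. Put $\pi_1(j):=\pi_0(j-1)$, so that $\beta\pi_1\le\pi_0$.

Given the graph, draw $X_{ij}$ independently from $\pi_1$ if $(i,j)$ is an edge, and from $(\pi_0-\beta\pi_1)/(1-\beta)$ otherwise. These laws can be sampled in polynomial time with negligible error. Entries inside the planted block have law $\pi_1$, and all other entries have law $\pi_0$.

Hence $X=L+Z$, where $L$ is the indicator of the block and $Z$ has i.i.d. entries with law $\pi_0$. The matrix $L$ satisfies Assumption 1 with $d=n/k\le n^{1/2+\delta}$. Rounding an estimate of $L$ would reveal the block. □

The initialization also matters. Let $\sigma_+$ be the smallest nonzero singular value of $X$. If $s_*^3\le\lambda\sigma_+^3$, then
$$\|\nabla\Phi_\tau(X)\|_\infty\le s_*^2/\sigma_+^3\le\gamma .$$
In that case $X$ is a fixed point of $\mathcal T$. The starting point $A_0=X$ used in [12] then removes no errors at the final parameter values.

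Global minimization can fail as well. We have $\Psi(X)\le R$, whereas Theorem 1(iii) gives
$$\Psi(A_*)\ge\gamma\big(\|Z\|_\infty-\tfrac32\zeta_*\big).$$
A single error larger than $\frac32\zeta_*+R/\gamma$ therefore makes the uncorrected data a better point for (2) than $A_*$. A similar effect is noted for a factorized objective in [11]. Continuation is what selects the correct local minimizer.

## 5 Conclusions

Under the random error models of Assumption 2, the proximal gradient method with continuation finds a strict local minimizer of the LRSC objective that recovers the clean data. For i.i.d. symmetric errors and most values of $\lambda$, it tolerates a constant error fraction when $\max\{\mu r,\log n\}\le c\sqrt R$, and it attains the oracle order of Frobenius error for every condition number. For independent subspaces satisfying (13), the resulting affinity yields the exact clusters.

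Our analysis does not cover ADMM or errors that depend on the clean entries. It also leaves open whether the same algorithm tolerates a constant error fraction at nearly linear rank when the subspaces are generic.

## References

1. Andersson, F., Carlsson, M., Perfekt, K.-M.: Operator-Lipschitz estimates for the singular value functional calculus. Proc. Amer. Math. Soc. 144 (2016)
2. Bandeira, A.S., van Handel, R.: Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab. 44 (2016)
3. Cai, J.-F., Lu, X., You, J.: Near-optimal nonconvex matrix completion. arXiv:2609.17048 (2026)
4. Candès, E.J., Li, X., Ma, Y., Wright, J.: Robust principal component analysis? J. ACM 58 (2011)
5. Charles, Z., Jalali, A., Willett, R.: Subspace clustering with missing and corrupted data. arXiv:1707.02461 (2017)
6. Chen, Y.: Incoherence-optimal matrix completion. IEEE Trans. Inf. Theory 61 (2015)
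7. Chen, Y., Fan, J., Ma, C., Yan, Y.: Bridging convex and nonconvex optimization in robust PCA: noise, outliers, and missing data. Ann. Stat. 49 (2021)
8. Costeira, J., Kanade, T.: A multibody factorization method for independently moving objects. Int. J. Comput. Vis. 29 (1998)
9. Ding, L., Chen, Y.: Leave-one-out approach for matrix completion: primal and dual analysis. IEEE Trans. Inf. Theory 66 (2020)
10. d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D., Tiegel, S.: Consistent estimation for PCA and sparse regression with oblivious outliers. arXiv:2111.02966 (2021)
11. Gong, P., Lai, L., Ma, J.: Certifying optimality in nonconvex robust PCA. arXiv:2601.21333 (2026)
12. Jiang, H., Robinson, D.P., Vidal, R., You, C.: A nonconvex formulation for low rank subspace clustering: algorithms and convergence analysis. Comput. Optim. Appl. 70, 395–418 (2018)
13. Liu, G., Xu, H., Yan, S.: Exact subspace segmentation and outlier detection by low-rank representation. arXiv:1109.1646 (2011)
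14. Lyu, Z.-K., Liu, X., Shu, Q.-Y., Wang, L., Zhang, W.: Robust principal component analysis via $\ell_0$ alternating minimization. arXiv:2610.41492 (2026)
15. Ma, C., Wang, K., Chi, Y., Chen, Y.: Implicit regularization in nonconvex statistical estimation. Found. Comput. Math. 20 (2020)
16. Ma, Z., Wu, Y.: Computational barriers in minimax submatrix detection. Ann. Stat. 43 (2015)
17. Maurer, A.: A vector-contraction inequality for Rademacher complexities. In: Algorithmic Learning Theory (2016)
18. Netrapalli, P., Niranjan, U.N., Sanghavi, S., Anandkumar, A., Jain, P.: Non-convex robust PCA. In: Neural Information Processing Systems (2014)
19. Soltanolkotabi, M., Elhamifar, E., Candès, E.J.: Robust subspace clustering. Ann. Stat. 42 (2014)
20. Srebro, N., Shraibman, A.: Rank, trace-norm and max-norm. In: Conference on Learning Theory (2005)
21. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12 (2012)
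22. Vidal, R., Favaro, P.: Low rank subspace clustering (LRSC). Pattern Recognit. Lett. 43, 47–61 (2014)
23. Wainwright, M.J.: High-Dimensional Statistics: A Non-Asymptotic Viewpoint. Cambridge University Press (2019)
24. Wang, B., Fan, J.: Robust matrix completion with heavy-tailed noise. arXiv:2206.04276 (2022)
25. Wang, T., Wei, K.: Leave-one-out analysis for nonconvex robust matrix completion with general thresholding functions. arXiv:2407.19446 (2024)
26. Wang, Y.-X., Xu, H.: Noisy sparse subspace clustering. J. Mach. Learn. Res. 17 (2016)
27. Wang, Z., Liu, H., Zhang, T.: Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. Ann. Stat. 42 (2014)
28. Yi, X., Park, D., Chen, Y., Caramanis, C.: Fast algorithms for robust PCA via gradient descent. In: Neural Information Processing Systems (2016)
29. Zhou, Z., Li, X., Wright, J., Candès, E.J., Ma, Y.: Stable principal component pursuit. In: IEEE International Symposium on Information Theory (2010)
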